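\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\def\dbE{\mathbb{E}}
\def\dbP{\mathbb{P}}
\def\dbQ{\mathbb{Q}}
\def\dbR{\mathbb{R}}
\def\dbC{\mathbb{C}}
\def\cK{\mathcal{K}}
\def\cY{\mathcal{Y}}
\def\sD{\mathsf{D}}
\def\sM{\mathsf{M}}
\def\md{\mathrm{d}}
\def\mi{\mathrm{i}}
\def\one{\mathbf{1}}
\def\les{\leqslant}
\def\ges{\geqslant}
\def\wt{\widetilde}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Limit Values of Zero-Sum Stochastic Recursive Differential Games with Time-Dependent Discounting:\\ A Half-Life Theorem}
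\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the patient limit of a zero-sum stochastic recursive differential game with autonomous Lipschitz coefficients and a time-dependent discount rate. The rate is continuous and nonnegative, has an integrable discount factor, and is stretched in time by a factor tending to infinity. Payoffs are normalized by the remaining discount weight, also inside the generator, and all limits are uniform on an invariant set of states.

Suppose that the limit value exists at each initial time of an interval during which more than half of the remaining weight is spent. We prove that it then exists at all initial times and for all discount rates, and depends on neither. No relation between the given limits is assumed, and no ergodicity, nondegeneracy or Isaacs condition is used. The constant one half cannot be lowered. For a class of rates containing $\rho(t)=1+t$, and any initial interval carrying less than half of the weight, we construct a linear differential game whose limit value exists exactly on that interval and is, at one state, a prescribed $C^2$ function of the initial time. Finally, given finitely many non-hyperbolic rates, no two related by a stretch, we construct a game in which their limit values at time zero all exist and take prescribed values at one state.
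\end{abstract}

\section{Introduction}

The value of a zero-sum stochastic differential game solves a Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation. This was shown by Fleming and Souganidis \cite{FS} for additive payoffs, and by Buckdahn and Li \cite{BL} for payoffs given by backward stochastic differential equations (BSDEs). On an infinite horizon the payoff is usually discounted, and the long-run worth of the game is defined by letting the discount vanish. Without ergodicity this limit value may depend on the initial state, or fail to exist. For recursive payoffs and a constant discount rate, it was studied by Li and Zhao \cite{LZ} and by Buckdahn, Li and Zhao \cite{BLZ}.

Huang and Wei \cite{HW} recently developed the theory of recursive games with a time-dependent discount rate $\rho(t)$; see \cite{LWW} for a related model with jumps. The value now depends on the initial time. When all data are constant in time, they remove this dependence by observing that a time shift of the value solves the same HJBI equation. We ask what remains of this stationarity when the game is autonomous, the rate is not constant, and the players become patient. Does the limit value forget the initial time? Does it forget the shape of the discount curve?

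The known results in this direction are Tauberian theorems for additive payoffs. Uniform convergence of the discounted values is equivalent to that of the long-run average values. This is due to Lehrer and Sorin \cite{LS} and Oliu-Barton and Vigeral \cite{OV} for one player, and to Ziliotto \cite{Z1} and Khlopin \cite{K2} for games. Other weights are treated in \cite{MS,LQR,K1,Z2,K3}. The closest result is Khlopin's \cite[Theorems 1 and 6]{K3}. If the values converge uniformly at all initial times in some interval, \emph{to one and the same function}, then they converge to that function along the stretches of every piecewise continuous weight. For exponential, uniform and power weights, each tail is a stretch of the whole weight, so equality of the limits is automatic. For other weights it is an assumption, and it is the stationarity that we would like to deduce.

To describe our results, let $\rho\ges0$ be continuous, with integrable discount factor $\Gamma$. Let $R(t)$ be the share of the total weight $\int\Gamma$ that lies after time $t$. We replace $\rho$ by $L^{-1}\rho(\cdot/L)$ and write $w_L^\rho(t,\cdot)$ for the normalized value at the initial time $Lt$. Limits are taken as $L\to\infty$, uniformly on an invariant set of states. The coefficients satisfy standard boundedness, Lipschitz and monotonicity conditions, and the generator is evaluated at the normalized payoff.

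Theorem \ref{Th-half} states that if $w_L^\rho(t,\cdot)$ has a limit for each $t\in[t_0,t_1]$, and
$$
R(t_1)<\tfrac12R(t_0),
$$
then the limit exists for every initial time and every discount rate, and is always the same function. Thus mere existence of the limit over more than one half-life of the remaining weight forces stationarity. In particular, it forces existence of the ordinary vanishing discount limit.

Theorem \ref{Th-sharp} shows that one half is the exact threshold. It applies to a class of rates that includes $\rho(t)=1+t$. If $R(T)>1/2$, the limit can exist exactly for $t\les T$ and be, at a given state, any $C^2$ function of $t$. We do not decide the borderline case $R(T)=1/2$.

Theorem \ref{Th-shape} concerns a single initial time. Take finitely many rates that are not hyperbolic in the sense of Section 2, no two being stretches of each other. Their limit values at time zero can all exist and equal arbitrarily prescribed numbers at one state, while the limit fails to exist for finitely many further shapes. Hence a uniform limit value can depend on the shape of the discount curve. In the classical example of unequal limits \cite{LS}, the convergence is only pointwise.

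The proof of Theorem \ref{Th-half} doubles the time variable, as in the theory of contraction semigroups \cite{CL,Be}, and also optimizes over the stretch factor. This compares two different discount rates and replaces the time shift of \cite{HW}. The examples are finite-dimensional deterministic games satisfying the Isaacs condition. They use two earlier ideas. One is a coordinate that records the time scale and drives an oscillation, as in Kohlberg and Neyman \cite{KN}. The other is to build a game around prescribed values by means of equalizing actions, as in Vigeral \cite{Vi}. The additional difficulty here is to switch the oscillation off, at all states simultaneously, for prescribed rates and initial times.

The paper is arranged as follows. Section 2 defines the game and gives two BSDE estimates. Section 3 proves the half-life theorem. Section 4 builds games from contracting differential equations and proves sharpness. Section 5 treats the dependence on the discount rate.

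\section{Recursive Games with Time-Dependent Discounting}

We begin with the discount rates.

\begin{definition}\sl
A discount rate is a continuous function $\rho:[0,T_\rho)\to[0,\infty)$, where $0<T_\rho\les\infty$, such that $\Gamma(t):=\exp(-\int_0^t\rho)$ is integrable on $[0,T_\rho)$. Its annuity, remaining share and clock are
$$
r(t):=\frac1{\Gamma(t)}\int_t^{T_\rho}\Gamma,\qquad
R(t):=\frac{\Gamma(t)r(t)}{r(0)},\qquad s(t):=-\log R(t).
$$
\end{definition}

Differentiation gives
\begin{equation}\label{r-eq}
r'=\rho r-1,\qquad s'=1/r,
\end{equation}
and $s$ maps $[0,T_\rho)$ onto $[0,\infty)$. The \emph{slope} of $\rho$ is the continuous function $a$ on $[0,\infty)$ given by $a(s(t))=r'(t)$. Objects attached to other rates $\wt\rho$ or $\rho_i$ carry the same tilde or index.

The \emph{tail} $\rho(t+\cdot)$ has annuity $r(t+\cdot)$ and slope $a(s(t)+\cdot)$. For $L>0$, the \emph{stretch} $\rho_L:=L^{-1}\rho(\cdot/L)$ has annuity $Lr(\cdot/L)$ and slope $a$. Since $\md\log r/\md s=a$ and $\md t/\md s=r$, two rates have the same slope exactly when one is a stretch of the other. We call $\rho$ \emph{hyperbolic} if $a$ is constant, in which case $\rho(t)=(1+a)/(r(0)+at)$. This includes constant rates on $[0,\infty)$, where $a=0$, and undiscounted finite horizons, where $a=-1$.

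Let $B$ be a $d$-dimensional Brownian motion with its augmented filtration, and let $U,V$ be compact metric spaces. Controls are progressively measurable processes with values in $U$ or $V$. Strategies are nonanticipative in the sense of Elliott and Kalton, as in \cite{BL,HW}. The state equation is
$$
\md X_\tau=b(X_\tau,u_\tau,v_\tau)\,\md\tau+\sigma(X_\tau,u_\tau,v_\tau)\,\md B_\tau,\qquad X_t=x\in\dbR^n.
$$
We make the following assumptions.
\begin{description}
\item[(H1)] $b$ and $\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $(u,v)$.
\item[(H2)] $g(x,y,z,u,v)$ is real-valued, continuous, nonincreasing in $y$, and uniformly Lipschitz in $x,y,z$ with constants $L_x,L_y,L_z$. Moreover, $|g(x,0,0,u,v)|\les M$.
\item[(H3)] $K\subset\dbR^n$ is nonempty, closed and invariant: if $x\in K$, then $X$ stays in $K$ a.s., for all controls.
\end{description}
The choice $K=\dbR^n$ is allowed. We write $\|\cdot\|_K$ for the supremum norm on $K$.

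For $t\les T<T_\rho$, let $(Y^T,Z^T)$ solve, with terminal value $Y_T=0$, the BSDE
\begin{equation}\label{BSDE}
-\md Y_\tau=\Big(g\big(X_\tau,Y_\tau/r(\tau),Z_\tau,u_\tau,v_\tau\big)-\rho(\tau)Y_\tau\Big)\md\tau-Z_\tau\,\md B_\tau .
\end{equation}
The payoff is $Y^{t,x;u,v}_t:=\lim_{T\uparrow T_\rho}Y_t^T$. The lower value and its normalized stretches are
$$
W^\rho(t,x):=\essinf_\beta\esssup_uY_t^{t,x;u,\beta(u)},\qquad
w_L^\rho(t,x):=\frac{W^{\rho_L}(Lt,x)}{Lr(t)},
$$
where $\beta$ ranges over the strategies of Player 2. All statements and proofs below apply equally to the upper value.

\begin{definition}\sl
The limit value of $\rho$ exists at time $t$ if $w_L^\rho(t,\cdot)$ converges uniformly on $K$ as $L\to\infty$. We then denote the limit by $w^\rho(t,\cdot)$, or $w^\rho(t)$.
\end{definition}

For $\rho\equiv1$ on $[0,\infty)$, this is the usual vanishing discount limit.

\begin{remark}\sl
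In \cite{HW} the generator is evaluated at $\rho(t)y$ instead of $y/r(t)$. The two conventions agree for constant rates on $[0,\infty)$, and whenever $g$ does not depend on $y$. The change is necessary for Theorem \ref{Th-half}. Indeed, with the other convention and $g=1-y$, the value is the annuity of $2\rho$. By \eqref{r-eq}, its ratio to $r$ depends on $t$ unless $\rho$ is hyperbolic.
\end{remark}

We use the following results of \cite{BL}. Consider a finite horizon game whose data are continuous and uniformly Lipschitz in $(x,y,z)$. Its lower value is deterministic and Lipschitz in $x$, and satisfies the dynamic programming principle. It is the unique continuous viscosity solution of polynomial growth of its HJBI equation. It equals the upper value under the Isaacs condition.

\begin{proposition}\label{Pro-basic}\sl
Under {\bf(H1)}--{\bf(H2)}, the payoff is well defined and the following hold.
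\begin{itemize}
\item[\rm(i)] $W^\rho(t,\cdot)$ is deterministic and uniformly continuous, and $|W^\rho(t,\cdot)|\les Mr(t)$.
\item[\rm(ii)] $W^\rho(t+h,\cdot)=W^{\rho(t+\cdot)}(h,\cdot)$.
\item[\rm(iii)] For $0<h<T_\rho$, we have $W^\rho(0,x)=\inf_\beta\sup_uY_0$, where $Y$ solves \eqref{BSDE} on $[0,h]$ with controls $(u,\beta(u))$ and $Y_h=W^\rho(h,X_h)$.
\item[\rm(iv)] The maps $(\ell,t)\mapsto w^\rho_{\ell L}(t,\cdot)$, indexed by $L>0$, are equicontinuous in the supremum norm on compact subsets of $(0,\infty)\times[0,T_\rho)$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{r-eq} and {\bf(H2)}, the pairs $(Mr,0)$ and $(-Mr,0)$ are a supersolution and a subsolution of \eqref{BSDE}. Hence $|Y^T|\les Mr$.

Let $Y^i$, $i=1,2$, solve \eqref{BSDE} on $[t,T]$ for the rate $\rho_i$, with the same state and controls, and suppose $|Y^i|\les Mr_i$. Linearization in $z$, Girsanov's theorem and Tanaka's formula give, as in \cite{BH} and \cite[Proposition 2.1]{HW},
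\begin{equation}\label{stab}
|Y_t^1-Y_t^2|\les M\frac{\Gamma_1(T)}{\Gamma_1(t)}(r_1+r_2)(T)
+M\int_t^Tr_2\Big(|\rho_1-\rho_2|+L_y\Big|\frac1{r_1}-\frac1{r_2}\Big|\Big)\md\tau .
\end{equation}
Take $\rho_1=\rho_2=\rho$. Since $\Gamma(T)r(T)\to0$, the variables $Y_t^T$ converge uniformly in the state and the controls. Strategies can be restricted to $[t,T]$ and extended from it. Thus $W^\rho(t,\cdot)$ is the uniform limit of the finite horizon values, and (i) and (iii) follow from \cite{BL}. For the finite horizon values, (ii) follows from uniqueness for the HJBI equation, and it passes to the limit.

The bound \eqref{stab} with $t=0$ also holds for $|W^{\rho_1}(0,x)-W^{\rho_2}(0,x)|$. Its right side is multiplied by $L$ when both rates and $T$ are stretched by $L$. Apply it to $\rho_i=(\rho(t_i+\cdot))_{\ell_i}$. For fixed $(\ell_1,t_1)$, first choose $T$ so that $\Gamma_1(T)r_1(T)$ is small, and then let $(\ell_2,t_2)\to(\ell_1,t_1)$. Together with (ii), this proves (iv).
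\end{proof}

The next estimate compares two rates near the states where their values differ most.

\begin{lemma}\label{Le-max}\sl
Assume {\bf(H1)}--{\bf(H3)}. Let $W_i=W^{\rho_i}$ and $\Delta(h):=\sup_K(W_1-W_2)(h,\cdot)$, and put
$$
f:=\Big[\rho_1W_1-\rho_2W_2-L_y\Big(\frac{W_2}{r_2}-\frac{W_1}{r_1}\Big)^+\Big]_{t=0}.
$$
Then there are $x_k\in K$ such that
$$
(W_1-W_2)(0,x_k)\to\Delta(0),\qquad
\limsup_{k\to\infty}f(x_k)\les\limsup_{h\downarrow0}\frac{\Delta(h)-\Delta(0)}h .
$$
\end{lemma}

\begin{proof}
Fix $x\in K$ and a pair of controls. Let $Y^i$ solve \eqref{BSDE} for $\rho_i$ on $[0,h]$, with $Y_h^i=W_i(h,X_h)$. All error terms below are uniform in $x$ and the controls. By {\bf(H1)} and Proposition \ref{Pro-basic}(i),(iv), both $W_i(h,X_h)$ and $W_i(0,X_h)$ tend to $W_i(0,x)$ in $L^2$ as $h\downarrow0$. The standard $L^2$ estimate, applied to $Y^i-W_i(0,x)$, then gives
\begin{equation}\label{short}
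\dbE\sup_{\tau\les h}|Y^i_\tau-W_i(0,X_h)|^2\to0 .
\end{equation}
Linearizing in $z$ and using the monotonicity of $g$, we find an equivalent probability $\dbQ$, with density bounded in $L^2$, such that
$$
Y^1_0-Y^2_0\les\dbE^{\dbQ}\Big[(W_1-W_2)(h,X_h)
-\int_0^h\Big(\rho_1Y^1-\rho_2Y^2-L_y\Big(\frac{Y^2}{r_2}-\frac{Y^1}{r_1}\Big)^+\Big)\md\tau\Big].
$$
By \eqref{short}, the integral equals $hf(X_h)+o(h)$ in $L^1(\dbQ)$. Since $X_h\in K$, Proposition \ref{Pro-basic}(iii) yields
$$
\Delta(0)\les\sup_K\big[(W_1-W_2)(h,\cdot)-hf\big]+o(h).
$$
For $h=1/k$, let $x_k$ attain this supremum up to $h^2$. Then $hf(x_k)\les\Delta(h)-\Delta(0)+o(h)$. Also $(W_1-W_2)(0,x_k)\ges\Delta(0)-o(1)$, by Proposition \ref{Pro-basic}(iv).
\end{proof}

\section{The Half-Life Theorem}

\begin{theorem}\label{Th-half}\sl
Assume {\bf(H1)}--{\bf(H3)}. Let $0\les t_0<t_1<T_\rho$, and suppose that the limit value of $\rho$ exists at every time in $[t_0,t_1]$. Put $q:=R(t_1)/R(t_0)$. Then, for every discount rate $\wt\rho$ and every $t\in[0,T_{\wt\rho})$,
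\begin{equation}\label{main}
\limsup_{L\to\infty}\big\|w_L^{\wt\rho}(t)-w^\rho(t_0)\big\|_K\les\frac q{1-q}\,\big\|w^\rho(t_1)-w^\rho(t_0)\big\|_K .
\end{equation}
If $q<1/2$, then the limit value of every discount rate exists at every time and equals $w^\rho(t_0)$.
\end{theorem}

\begin{proof}
Passing to a tail, we may assume $t_0=0$. Write $T=t_1$ and $w=w^\rho$, so that $q=e^{-s(T)}$. By Proposition \ref{Pro-basic}(iv), the convergence $w_L^\rho(\theta)\to w(\theta)$ is uniform in $\theta\in[0,T]$. Define
$$
D(\theta):=\sup_{\wt\rho}\ \limsup_{L\to\infty}\|w_L^{\wt\rho}(0)-w(\theta)\|_K\les2M,
$$
the supremum being over all discount rates. Tails of discount rates are discount rates. Hence Proposition \ref{Pro-basic}(ii),(iv) gives
\begin{equation}\label{D-unif}
\limsup_{L\to\infty}\ \sup_{t\les\wt T}\|w_L^{\wt\rho}(t)-w(\theta)\|_K\les D(\theta),\qquad \wt T<T_{\wt\rho}.
\end{equation}
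In Steps 1--3 we prove
\begin{equation}\label{contract}
D(0)\les qD(T).
\end{equation}

\noindent\emph{Step 1.} We set up a penalized maximum. Fix a rate $\wt\rho$, a sign $\varsigma\in\{-1,1\}$ and $\kappa>0$. Define $\wt T$ by $\wt s(\wt T)=s(T)+1$, and let $J:=[\frac12\min\wt r,\,2\max\wt r]$, with extrema over $[0,\wt T]$. For $(t,c,\theta)\in[0,\wt T]\times J\times[0,T]$, put
$$
F_1(t,x):=\wt r(t)\,w_L^{\wt\rho}(t,x),\qquad F_2(c,\theta,x):=c\,w^\rho_{Lc/r(\theta)}(\theta,x).
$$
There are numbers $\eta=\eta(L)>0$, tending to $0$, such that
\begin{equation}\label{F2}
\|F_2(c,\theta,\cdot)-c\,w(\theta)\|_K\les\eta^2,\qquad (c,\theta)\in J\times[0,T].
\end{equation}
Let $\psi(t):=\wt\Gamma(t)/\wt r(0)=e^{-\wt s(t)}/\wt r(t)$, and define
$$
\phi:=\frac{(c-\wt r(t))^2+(s(\theta)-\wt s(t))^2}{2\eta},\qquad
\Phi(t,c,\theta):=\psi(t)\Big[\sup_K\varsigma(F_1-F_2)-\phi\Big]+\kappa(t-\wt T).
$$
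The function $\Phi$ is continuous. From now on $(t,c,\theta)$ denotes a maximum point, and constants in $O(\cdot)$ do not depend on $L$.

Suppose that the maximum is positive. Then $\sup_K\varsigma(F_1-F_2)>\phi$, so
\begin{equation}\label{close}
|c-\wt r(t)|+|s(\theta)-\wt s(t)|=O(\sqrt\eta).
\end{equation}
For large $L$, it follows that $t<\wt T$ and that $c$ is interior to $J$.

Let $(x_k)\subset K$ be any maximizing sequence for $\varsigma(F_1-F_2)$ at this point, and put $p:=(c-\wt r(t))/\eta$. The quadratic function
$$
c'\mapsto\varsigma c'w(\theta,x_k)+\frac{(c'-\wt r(t))^2}{2\eta}
$$
is minimal at $c_k=\wt r(t)-\eta\varsigma w(\theta,x_k)\in J$. At $c$ it exceeds its minimum by $\frac\eta2(p+\varsigma w(\theta,x_k))^2$. Thus $\Phi(t,c_k,\theta)\les\Phi(t,c,\theta)$ and \eqref{F2} imply
\begin{equation}\label{p}
\limsup_{k\to\infty}|p+\varsigma w(\theta,x_k)|\les2\sqrt\eta .
\end{equation}
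In particular, $c-\wt r(t)=O(\eta)$.

\medskip
\noindent\emph{Step 2.} We show that, for large $L$, a positive maximum has $\theta=T$. Suppose $\theta<T$. Let $L':=Lc/r(\theta)$ and, for small $h\ges0$,
$$
\theta_h:=\theta+hr(\theta)/c,\qquad c_h:=c\,r(\theta_h)/r(\theta).
$$
Then $LF_1(t+h,\cdot)$ and $LF_2(c_h,\theta_h,\cdot)$ are the values at time $Lh$ for the rates $\wt\rho_L(Lt+\cdot)$ and $\rho_{L'}(L'\theta+\cdot)$. Write $\wt r=\wt r(t)$, $\wt\alpha=\wt r'(t)$ and $\alpha=r'(\theta)$. At time zero these two rates have annuities $L\wt r$ and $Lc$. By \eqref{r-eq}, they equal $(1+\wt\alpha)/(L\wt r)$ and $(1+\alpha)/(Lc)$ there.

Let $\Delta(h):=\sup_K\varsigma(F_1(t+h,\cdot)-F_2(c_h,\theta_h,\cdot))$. Along the curve $(t+h,c_h,\theta_h)$, the derivative of $\phi$ at $h=0$ is
$$
p(\alpha-\wt\alpha)+\frac{s(\theta)-\wt s(t)}\eta\Big(\frac1c-\frac1{\wt r}\Big)=p(\alpha-\wt\alpha)+O(\sqrt\eta).
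$$
Since $\psi'=-\wt\rho\psi$ and $\wt\rho\phi\ges0$, maximality gives
\begin{equation}\label{upper}
\limsup_{h\downarrow0}\frac{\Delta(h)-\Delta(0)}h\les\frac{1+\wt\alpha}{\wt r}\Delta(0)+p(\alpha-\wt\alpha)-\frac\kappa{\psi(t)}+O(\sqrt\eta).
\end{equation}
Apply Lemma \ref{Le-max} to the two rates, ordered according to $\varsigma$. It provides a maximizing sequence $(x_k)$ such that the left side of \eqref{upper} is at least
$$
\limsup_{k\to\infty}\Big[\varsigma\Big(\frac{1+\wt\alpha}{\wt r}F_1-\frac{1+\alpha}cF_2\Big)
-L_y\Big(\varsigma\Big(\frac{F_2}c-\frac{F_1}{\wt r}\Big)\Big)^+\Big](x_k).
$$
For large $k$ we have $\varsigma(F_1-F_2)(x_k)>0$, so the positive part is at most $|F_2|\,|1/c-1/\wt r|=O(\eta)$. We insert $\Delta(0)=\lim_k\varsigma(F_1-F_2)(x_k)$ in \eqref{upper}. The terms containing $F_1$ cancel, and \eqref{F2} and \eqref{p} give
\begin{align*}
\frac\kappa{\psi(t)}
&\les\limsup_{k\to\infty}\ \varsigma F_2(c,\theta,x_k)\Big(\frac{1+\alpha}c-\frac{1+\wt\alpha}{\wt r}\Big)+p(\alpha-\wt\alpha)+O(\sqrt\eta)\\
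&\les\limsup_{k\to\infty}\ \big(\varsigma w(\theta,x_k)+p\big)(\alpha-\wt\alpha)+O(\sqrt\eta)=O(\sqrt\eta).
\end{align*}
As $\psi\les1/\wt r(0)$, this is impossible for large $L$.

\medskip
\noindent\emph{Step 3.} At a positive maximum with $\theta=T$, estimates \eqref{F2} and \eqref{close} give
$$
\Phi\les e^{-\wt s(t)}\|w_L^{\wt\rho}(t)-w(T)\|_K+O(\sqrt\eta),\qquad e^{-\wt s(t)}=q+O(\sqrt\eta).
$$
By Step 2 and \eqref{D-unif}, it follows that $\limsup_L\max\Phi\les qD(T)$. On the other hand,
$$
\max\Phi\ges\Phi(0,\wt r(0),0)=\sup_K\varsigma\big(w_L^{\wt\rho}(0)-w(0)\big)-\kappa\wt T+O(\eta^2).
$$
Let $L\to\infty$ and then $\kappa\downarrow0$. Since $\varsigma$ and $\wt\rho$ are arbitrary, \eqref{contract} follows.

\medskip
\noindent\emph{Step 4.} The triangle inequality gives $D(T)\les D(0)+\|w(T)-w(0)\|_K$. With \eqref{contract} and \eqref{D-unif}, this proves \eqref{main}. Now take $\wt\rho=\rho$ and $t=T$ in \eqref{main}:
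$$
\|w(T)-w(0)\|_K\les\frac q{1-q}\|w(T)-w(0)\|_K .
$$
If $q<1/2$, this forces $w(T)=w(0)$. The right side of \eqref{main} then vanishes.
\end{proof}

\begin{remark}\label{Re-hyp}\sl
If $w^\rho(t_1)=w^\rho(t_0)$ is assumed, then \eqref{main} gives the same conclusion for any $q<1$. This is the situation of \cite[Theorem 6]{K3}, there for additive payoffs. For a hyperbolic rate we have $w_L^\rho(t)=w^\rho_{Lr(t)/r(0)}(0)$. So existence of its limit value at time zero already implies that all limit values exist and coincide.
\end{remark}

\section{Linear Games and Sharpness of the Half-Life}

Our examples are built from ordinary differential equations driven by the slope of the rate.

\begin{definition}\sl
A contracting system $(E,G,\sD)$ consists of a finite-dimensional real inner product space $E$, a skew-symmetric operator $\sD$ on $E$, and a Lipschitz map $G:E\to E$ such that, for some $c>1$,
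\begin{equation}\label{mono}
\la G(Q)-G(\wt Q),Q-\wt Q\ra\ges c\|Q-\wt Q\|^2,\qquad Q,\wt Q\in E.
\end{equation}
\end{definition}

For every continuous $a$, the equation
\begin{equation}\label{ODE}
Q'(s)=G(Q(s))+a(s)\sD Q(s),\qquad s\ges0,
\end{equation}
has a unique bounded solution $Q^a$. Indeed, by \eqref{mono} the backward flow preserves the ball of radius $\|G(0)\|$ and contracts distances at rate $c$. So $Q^a$ is the limit of the solutions vanishing at $S$, as $S\to\infty$. The same estimate shows that $Q^a$ depends continuously on $G$ in the uniform norm.

By a \emph{linear game} we mean a game satisfying {\bf(H1)}--{\bf(H3)} and the Isaacs condition, with the following properties. We have $\sigma=0$, and $K$ is a closed ball about the origin for some norm. On $K$, the drift is linear in $x$, and $g$ is a linear function of $x$ alone. The lower and upper values of such a game coincide.

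\begin{proposition}\label{Pro-real}\sl
Let $(E,G,\sD)$ be a contracting system and $\xi_*\in E$. There is a linear game with states $x=(x_0,x_1,\xi)\in\dbR\times\dbR\times E$ and with $(0,0,\xi_*)\in K$ such that, for every discount rate $\rho$ and every $t$,
\begin{equation}\label{real}
w_L^\rho(t,x)=x_0+\big\la\xi,\,e^{-\log(Lr(t))\sD}Q^a(s(t))\big\ra+o(1),\qquad L\to\infty,
\end{equation}
uniformly on $K$. In particular, the limit value of $\rho$ exists at time $t$ if and only if $\sD Q^a(s(t))=0$. It then equals $x_0+\la\xi,Q^a(s(t))\ra$.
\end{proposition}

\begin{proof}
\emph{Step 1.} We define the dynamics. We may assume $c\les2$. Let $G_\mu$ be the mollification of $G$ at scale $\mu>0$. It satisfies \eqref{mono}, is smooth and Lipschitz in $(\mu,Q)$, and differs from $G$ by $O(\mu)$. On the convex compact set $\cY:=[0,1]\times\{y\in E:\|y\|\les\|G(0)\|+1\}$, define
$$
A(\mu,y):=\mu^2\big(-1,\ y-e^{-\lambda\sD}G_\mu(e^{\lambda\sD}y)\big)\in\dbR\times E,\qquad\lambda:=-2\log\mu,
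$$
and $A(0,y):=0$. Since $\partial_\mu A=O(\mu)$ and $\partial_yA=O(\mu^2)$, the map $A$ is $C^1$ on $\cY$. For $u,v\in\cY$, let $H(u,v)$ be the average of its Jacobian over the segment $[u,v]$. Then $H$ is continuous, and
\begin{equation}\label{equal}
A(u)+H(u,v)(\omega-u)=A(\omega)\qquad\text{if }\omega=u\text{ or }\omega=v.
\end{equation}
With $\bar x=(x_1,\xi)$, consider the dynamics and running payoff
\begin{equation}\label{dyn}
\dot x_0=\la\bar x,A(u)-H(u,v)u\ra,\qquad\dot{\bar x}=H(u,v)^\top\bar x,\qquad g(x)=x_0+x_1 .
\end{equation}

\noindent\emph{Step 2.} We find an invariant ball. Let $\mu_u,\mu_v$ be the first coordinates of $u,v$, and let $\bar\mu=\mu_u\vee\mu_v$ and $k=(c-1)/3$. For some constant $C>0$,
$$
H=\begin{pmatrix}-(\mu_u+\mu_v)&0\\ H_1&H_2\end{pmatrix},\qquad
\|H_1\|\les C\bar\mu,\quad\la H_2y,y\ra\les-k\bar\mu^2\|y\|^2,\quad\|A(u)-Hu\|\les C\bar\mu^2 .
$$
Put $N(\bar x):=\max(|x_1|,2C\|\xi\|)$. Along \eqref{dyn}, $\|\xi\|$ decays at rate at least $k\bar\mu^2$. When $|x_1|\ges2C\|\xi\|$, the quantity $|x_1|$ decays at rate at least $\bar\mu/2\ges k\bar\mu^2$. Hence $\dot N\les-k\bar\mu^2N$. Also $|\dot x_0|\les C'\bar\mu^2N$ for some $C'>0$, so the norm $|x_0|+C'N(\bar x)/k$ is nonincreasing. Let $K$ be a ball for this norm containing $(0,0,\xi_*)$.

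Let $U=V$ be the space of probability measures on $\cY$, and average \eqref{dyn} over the product measure. The ball remains invariant by convexity, and the Isaacs condition holds by the minimax theorem. Composing $b$ and $g$ with the nearest point projection onto $K$ gives {\bf(H1)}--{\bf(H2)}.

\medskip
\noindent\emph{Step 3.} We compute the value. By passing to a tail, it suffices to prove \eqref{real} at time zero. Fix $T<T_\rho$. For $\tau\in[0,LT]$, put
$$
r_L:=Lr(\tau/L),\quad\lambda:=\log r_L,\quad Q:=Q^a(s(\tau/L)),\quad y:=e^{-\lambda\sD}Q,\quad\omega:=(r_L^{-1/2},y).
$$
For large $L$, the curve $\omega$ lies in $\cY$. Let $P:=r_L(1,\omega)=(r_L,\sqrt{r_L},r_Ly)$. By \eqref{r-eq} and \eqref{ODE}, we have $r_L\dot y=e^{-\lambda\sD}G(Q)$. Therefore
$$
\dot P-\rho_LP=\big(-1,\ O(L^{-1/2}),\ e^{-\lambda\sD}G(Q)-y\big).
$$
Suppose that one of the players uses the Dirac control at $\omega$. Whatever the other does, \eqref{equal} gives
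$$
\la\dot X,P\ra=r_L\la\bar X,A(\omega)\ra=\big\la\bar X,\big(-1,\ y-e^{-\lambda\sD}G(Q)\big)\big\ra+O(L^{-1/2}).
$$
Consequently,
$$
\frac{\md}{\md\tau}\Big(\Gamma(\tau/L)\la X,P\ra\Big)=-\Gamma(\tau/L)\big(g(X)+O(L^{-1/2})\big).
$$
Integrate over $[0,LT]$ and divide by $Lr(0)$. The boundary term at $LT$ and the payoff after $LT$ contribute at most a fixed constant times $R(T)$. So the normalized payoff is
$$
x_0+\la\xi,y(0)\ra+O(L^{-1/2})+O(R(T)).
$$
Either player can enforce this. Letting $L\to\infty$ and then $T\uparrow T_\rho$ proves \eqref{real}.

Finally, $K$ has interior points, and the almost periodic curve $\lambda\mapsto e^{-\lambda\sD}Q$ converges at infinity only if it is constant. This gives the last assertion.
\end{proof}

\begin{theorem}\label{Th-sharp}\sl
Let $\rho$ be a discount rate such that $r\in C^2$, $r'$ is bounded, and $r''$ never vanishes. Let $T>0$ satisfy $R(T)>1/2$, and let $f\in C^2([0,T])$. Then there are a linear game and a state $x_*\in K$ such that the limit value of $\rho$ exists at time $t$ if and only if $t\les T$, and
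$$
w^\rho(t,x_*)=f(t),\qquad t\in[0,T].
$$
In this game the ordinary vanishing discount limit does not exist.
\end{theorem}

The assumptions hold for $\rho(t)=1+t$ on $[0,\infty)$, because then $r(t)=\int_0^\infty e^{-(1+t)\tau-\tau^2/2}\md\tau$.

\begin{proof}
The slope $a$ is bounded and $C^1$, and $a'$ never vanishes. Let $S:=s(T)<\log2$. Choose $c>1$, $S_1>S$ and $\varrho_2,\varrho_3$ such that
$$
\varrho_1:=e^{cS_1}-1<\varrho_2<\varrho_3<1 .
$$
This is the only use of $R(T)>1/2$. We first construct the solution of \eqref{ODE}, and then the map $G$. For $0\les\wt s\les s$, we write $\Delta F:=F(s)-F(\wt s)$ and $\delta:=\min(s-\wt s,1)$.

\medskip
\noindent\emph{Step 1.} We construct a plane curve that runs along a ray, makes a fast half turn and stops. Choose a smooth nondecreasing $\varrho:[0,\infty)\to[0,1]$, equal to $e^{cs}-1$ on $[0,S_1]$ and constant on some interval $[S_2,\infty)$, such that
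$$
\varrho'\ges c(1+\varrho)\ \text{ where }\varrho\les\varrho_2,\qquad
\varrho'\ges\frac{4c}{\varrho_2-\varrho_1}\ \text{ where }\varrho_2\les\varrho\les\varrho_3 .
$$
Let $\vartheta$ be a smooth nondecreasing function of $\varrho$, equal to $0$ for $\varrho\les\varrho_2$ and to $\pi$ for $\varrho\ges\varrho_3$. Put $y:=\varrho e^{\mi\vartheta}\in\dbC=\dbR^2$. We claim that
\begin{equation}\label{Y}
\la\Delta y,\Delta y'\ra\ges c|\Delta y|^2\qquad\text{whenever }\wt s\les S_1 .
\end{equation}
With $z:=\varrho(\wt s)\les\varrho_1$, the claim reads $\la y-z,\,y'-cy-c\ra\ges0$ at $s$. If $\varrho\les\varrho_2$, this expression is $(\varrho-z)(\varrho'-c\varrho-c)\ges0$. If $\varrho\ges\varrho_3$, it is $(\varrho+z)(\varrho'+c-c\varrho)\ges0$. In between,
$$
\la y-z,y'\ra=\varrho'(\varrho-z\cos\vartheta)+z\varrho\vartheta'\sin\vartheta\ges4c\ges|y-z|\,|cy+c| .
$$
This proves \eqref{Y}. For the same pairs, $|\Delta y|\ges\Delta\varrho\ges c_0\delta$ with some $c_0>0$.

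Regard $f$ as a function of $s\in[0,S]$, and extend it to a $C^2$ function that is constant on $[S_2,\infty)$. Append a small positive multiple of $f$ to $y$ as a third coordinate. Since $|\Delta f|+|\Delta f'|=O(\delta)$, inequality \eqref{Y} remains true with a slightly smaller $c>1$.

\medskip
\noindent\emph{Step 2.} We add a rotating coordinate. For $\kappa>0$, let
$$
h_\kappa(s):=\int_0^\infty\exp\Big(-\tau-\mi\kappa\int_s^{s+\tau/\kappa}a\Big)\md\tau,
\qquad\text{so that}\qquad h_\kappa'=\kappa\big((1+\mi a)h_\kappa-1\big).
$$
Being bounded, continuous and monotone, $a$ is uniformly continuous. Hence $h_\kappa\to h:=1/(1+\mi a)$ uniformly on $[0,\infty)$ as $\kappa\to\infty$. The convergence also holds in $C^1([0,S_2+1])$. To see this, differentiate under the integral and use $\kappa|a(s+\tau/\kappa)-a(s)|\les C\tau$ for $s\les S_2+1$.

Let $\gamma$ be smooth, zero on $[0,S]$, positive on $(S,\infty)$, and equal to $1$ on $[S_1,\infty)$. On $E:=\dbR^3\times\dbC$, put
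$$
\|(y,p)\|^2:=\e|y|^2+\kappa^{-1}|p|^2,\qquad\sD(y,p):=(0,\mi\kappa p).
$$
Define $p:=\gamma h_\kappa$, $Q:=(y,p)$ and
$$
\wt G:=Q'-a\sD Q=\big(y',\ \kappa(p-\gamma)+\gamma'h_\kappa\big).
$$
Because $\re h=|h|^2$, we have
$$
\re\big[\overline{\Delta(\gamma h)}\,\Delta(\gamma h-\gamma)\big]=\gamma(s)\gamma(\wt s)|\Delta h|^2 .
$$
Therefore, as $\kappa\to\infty$, uniformly over pairs with $\wt s\les S_2$,
\begin{equation}\label{pair}
\begin{aligned}
\la\Delta Q,\Delta\wt G\ra&=\e\la\Delta y,\Delta y'\ra+\gamma(s)\gamma(\wt s)|\Delta h|^2+o(1)\delta^2,\\
\|\Delta Q\|^2&=\e|\Delta y|^2+o(1)\delta^2 .
\end{aligned}
\end{equation}
For these pairs $|\Delta y|+|\Delta y'|\les C\delta$. Also $|\Delta h|\ges c_1\delta$ with $c_1>0$, since $a$ is bounded and $a'\ne0$.

Fix $c'\in(1,c)$. We claim that, for $\e$ small and then $\kappa$ large, there is $C_1$ such that
\begin{equation}\label{all-pairs}
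\la\Delta Q,\Delta\wt G\ra\ges c'\|\Delta Q\|^2,\qquad\|\Delta\wt G\|\les C_1\|\Delta Q\|
\end{equation}
for all pairs. If $\wt s\les S_1$, the first inequality follows from \eqref{Y}, \eqref{pair} and $|\Delta y|\ges c_0\delta$. If $S_1\les\wt s\les S_2$, then $\gamma(s)\gamma(\wt s)=1$, and $|\Delta h|^2$ dominates the other terms in \eqref{pair}. In both cases $\|\Delta Q\|$ is at least a positive multiple of $\delta$, while $\|\Delta\wt G\|=O(\delta)$. This gives the second inequality. If $\wt s\ges S_2$, then $\Delta\wt G=\kappa\Delta Q$, and both are clear.

\medskip
\noindent\emph{Step 3.} Fix $c''\in(1,c')$. By \eqref{all-pairs}, for small $\eta>0$ the map $Q(s)\mapsto Q(s)-\eta\wt G(s)$ is well defined and has Lipschitz constant at most $1-c''\eta$. By Kirszbraun's theorem \cite{Ki}, it extends to a map $\Psi:E\to E$ with the same bound. Then $G:=(\mathrm{id}-\Psi)/\eta$ satisfies \eqref{mono} with constant $c''$, and $Q^a=Q$.

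For large $\kappa$ the function $h_\kappa$ has no zeros, so $\sD Q(s)=0$ exactly when $s\les S$. Choose $\xi_*$ along the third coordinate of $y$, with $\la\xi_*,Q\ra=f$. Proposition \ref{Pro-real} gives the game, with $x_*=(0,0,\xi_*)$. The last assertion follows from Remark \ref{Re-hyp}.
\end{proof}

\section{Dependence of the Limit Value on the Discount Rate}

We now fix the initial time and vary the rate. No regularity beyond continuity is required.

\begin{theorem}\label{Th-shape}\sl
Let $\rho_1,\dots,\rho_m$ be discount rates, no two of which are stretches of each other. Let $I\subset\{1,\dots,m\}$, suppose that $\rho_i$ is not hyperbolic for $i\in I$, and let $(f_i)_{i\in I}$ be real numbers. Then there are a linear game and a state $x_*\in K$ such that the limit value of $\rho_i$ exists at time zero if and only if $i\in I$, and
$$
w^{\rho_i}(0,x_*)=f_i,\qquad i\in I .
$$
\end{theorem}

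By Remark \ref{Re-hyp}, hyperbolic rates cannot in general be admitted to $I$.

The system constructed below has rotating variables, each of which responds to one value of the slope. Their responses are delayed so that, for a slope $a_i$ with $i\in I$, many of them arrive together at $s=0$. This coincidence switches off the forcing of all rotating variables. Each single response has a small effect, which preserves \eqref{mono}.

\begin{proof}
Adding a rate outside $I$ if necessary, we assume $m\ges2$. The slopes $a_1,\dots,a_m$ are distinct, and $a_i$ is nonconstant for $i\in I$.

Let $N$ be a large integer. Let $\cK$ be the disjoint union of sets $\cK_{j,i}$ of size $N$, for $i,j\in I$, and of single indices $k(j,i)$, for $i\ne j$ in $\{1,\dots,m\}$. Let $\cK_0$ be the union of the sets $\cK_{j,i}$. We say that $j$ \emph{owns} $k$ if $k\in\cK_{j,i}$ or $k=k(j,i)$ for some $i$. For $\zeta\in\dbR^{\cK}$, put
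$$
\chi(\zeta):=\max_{j\in I}\min_{i\in I}\frac4N\sum_{l\in\cK_{j,i}}\zeta_l,\qquad
\gamma(\zeta):=\min\big(1,(2-2\chi(\zeta))^+\big),
$$
with $\chi=0$ if $I$ is empty. The function $\chi$ is nondecreasing in each coordinate. The function $\gamma$ equals $1$ where $\chi\les1/2$, vanishes where $\chi\ges1$, and has Lipschitz constant at most $8/\sqrt N$.

\medskip
\noindent\emph{Step 1.} We choose the delays. We find $S>0$ such that, for every large $N$, there are $\tau_k\in(0,S)$ with the following properties. Here $\ell_k:=a_j(\tau_k)$, where $j$ owns $k$.
\begin{itemize}
\item[(a)] No number occurs more than $m^2$ times among the $\ell_k$.
\item[(b)] $a_i(\tau_k)\ne\ell_k$ for $k=k(j,i)$.
\item[(c)] If $i$ owns $k$, and $\zeta_l=\frac12\one_{\{a_i(\tau_k+\tau_l)=\ell_l\}}$ for all $l$, then $\chi(\zeta)\les1/4$.
\end{itemize}

Call a number \emph{flat} if some $a_i$ equals it throughout an open interval. There are countably many flat numbers, and the level sets of all other numbers are nowhere dense.

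Let $J$ be a compact interval with rational endpoints on which $a_j$ is nonconstant. The set of $p\ges0$ with $a_i(p+\cdot)=a_j$ on $J$ is countable. Indeed, the difference of two such numbers is a period of $a_j$ on $J$, and these periods cannot be arbitrarily small.

For $j\in I$, the function $a_j$ takes uncountably many values. We can therefore choose $p_j>0$ outside all these countable sets, with $a_j(p_j)$ not flat. Fix $S$ larger than all $p_j$, such that the slopes are pairwise distinct on $(0,S)$.

Let $i,j\in I$. The function $a_j$ is nonconstant on every neighbourhood of $p_j$. By the choice of $p_i$, the point $p_j$ lies in the closure of the open set $\{\tau:a_i(p_i+\tau)\ne a_j(\tau)\}$. Removing finitely many nowhere dense sets, we find $\tau$ arbitrarily close to $p_j$ with
\begin{equation}\label{generic}
a_i(p_i+\tau)\ne a_j(\tau),\qquad
a_j(\tau+p_{j'})\ne a_{j'}(p_{j'}),\qquad
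a_j(\tau)\ne a_{j'}(p_{j'})\qquad(j'\in I).
\end{equation}
Enumerate $\cK_0$. For $k\in\cK_{j,i}$, successively choose $\tau_k$ satisfying \eqref{generic} and sufficiently close to $p_j$, given the earlier choices. By the third inequality in \eqref{generic}, we can make the numbers $\ell_k$, $k\in\cK_0$, distinct. We can also ensure that
\begin{equation}\label{no-coin}
a_i(\tau_k+\tau_l)\ne\ell_l\qquad\text{if $i$ owns }k\in\cK_0,\quad l\in\cK_{j,i},\quad l\ne k .
\end{equation}
If $l$ precedes $k$, this follows from the first inequality for $\tau_l$, since $\tau_k$ is close to $p_i$. If $k$ precedes $l$, it follows from the second inequality for $\tau_k$, since $\tau_l$ is close to $p_j$. By \eqref{no-coin}, the vector in (c) satisfies $\chi(\zeta)\les2/N$ for $k\in\cK_0$.

It remains to treat $k=k(j,i)$. Let $n_j(\tau)$ be the number of $l\in\cK_0$ with $a_j(\tau+\tau_l)=\ell_l$. These $\ell_l$ are distinct, so $\int_0^Sn_j\les2S$. Hence $\{n_j>N/8\}\cap(0,S)$ has measure at most $16S/N$. For large $N$, we can choose $\tau_k\in(0,S)$ outside this set with $a_i(\tau_k)\ne a_j(\tau_k)$. Now (a)--(c) hold. We fix such an $N$, with $N\ges128m^2e^{5S}$.

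\medskip
\noindent\emph{Step 2.} We define the system. It depends on parameters $\omega>0$, $\nu\in\mathbb N$, $\eta\in(0,1)$ and $\kappa\ges4$, to be chosen in this order. Let $\Lambda:=\{\ell_k:k\in\cK\}$, let $\one\in\dbC^\Lambda$ be the vector of ones, and put
$$
\sM(a):=\mathrm{Id}+\one\one^\top+\mi\omega\operatorname{diag}(a-\ell)_{\ell\in\Lambda}.
$$
For vectors $c_1,\dots,c_m\in\dbC^\Lambda$ with $|c_j|\les\eta$, let
$$
\Theta_j(\zeta):=\prod_{i\ne j}\min\big(1,(4\zeta_{k(j,i)}-\tfrac12)^+\big),\qquad
\varphi(\zeta):=\sum_{j=1}^m\Theta_j(\zeta)c_j .
$$
The variables are $z\in\dbC^\Lambda$ and $y_{k,h}\in\dbR$, for $k\in\cK$ and $1\les h\les\nu$. Write $y_{k,0}:=\re z_{\ell_k}$ and $\zeta_k:=y_{k,\nu}$. The equations are
\begin{equation}\label{system}
z'=\kappa\big(\sM(a(s))z-\gamma(\zeta)\one-\varphi(\zeta)\big),\qquad
y_{k,h}'=\frac\nu{\tau_k}(y_{k,h}-y_{k,h-1}).
\end{equation}
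They have the form \eqref{ODE}, with $G$ Lipschitz and $\sD(z,y)=(\mi\kappa\omega z,0)$. The operator $\sD$ is skew-symmetric for the norm
$$
\|(z,y)\|^2:=\frac{2m^2}\kappa|z|^2+\sum_k\frac{\tau_k}\nu\sum_{h=1}^\nu\vartheta^hy_{k,h}^2,\qquad\vartheta:=1-\frac{4S}\nu .
$$

To check \eqref{mono}, let $z,y,\zeta$ denote, in this paragraph only, differences between two points. The first equation contributes to the left side of \eqref{mono} at least
$$
2m^2\big(|z|^2+|\one^\top z|^2-|\Delta\gamma|\,|\one^\top z|-|\Delta\varphi|\,|z|\big)
\ges\tfrac32m^2|z|^2-\tfrac12m^2|\Delta\gamma|^2-2m^2|\Delta\varphi|^2 .
$$
By (a), the second contributes at least
$$
\frac12\sum_k\sum_{h=1}^\nu\vartheta^h(y_{k,h}^2-y_{k,h-1}^2)
\ges\frac{\vartheta^{\nu+1}}2|\zeta|^2+\frac{2S}\nu\sum_k\sum_{h=1}^\nu\vartheta^hy_{k,h}^2-\frac{m^2}2|z|^2 .
$$
For large $\nu$ we have $\vartheta^{\nu+1}\ges e^{-5S}$. The choice of $N$ gives $\frac12m^2|\Delta\gamma|^2\les\frac14e^{-5S}|\zeta|^2$. The same bound holds for $2m^2|\Delta\varphi|^2$ when $\eta$ is small. Since $\tau_k<S$ and $\kappa\ges4$, we obtain \eqref{mono} with $c=2$.

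\medskip
\noindent\emph{Step 3.} We estimate the bounded solution $(z^i,y^i)$ of \eqref{system} for $a=a_i$. Variation of constants gives
$$
\zeta^i_k(s)=\dbE\big[\re z^i_{\ell_k}(s+\Xi_k)\big],\qquad
z^i(s)=\int_0^\infty\Pi(s,\tau)\,(\gamma\one+\varphi)\big(\zeta^i(s+\tau/\kappa)\big)\,\md\tau .
$$
Here $\Xi_k$ is a gamma random variable with mean $\tau_k$ and variance $\tau_k^2/\nu$. The matrix $\Pi$ solves $\partial_\tau\Pi=-\Pi\,\sM(a_i(s+\tau/\kappa))$ with $\Pi(s,0)=\mathrm{Id}$, so $\|\Pi(s,\tau)\|\les e^{-\tau}$.

Thus $z^i$ is bounded and $\zeta^i$ is Lipschitz, uniformly in $\kappa$ and $(c_j)$. By dominated convergence,
\begin{equation}\label{error}
e_i(s):=\sM(a_i(s))z^i(s)-(\gamma\one+\varphi)(\zeta^i(s))\to0\qquad\text{as }\kappa\to\infty,
\end{equation}
locally uniformly in $s$ and uniformly in $(c_j)$. Put $\psi(a):=\sM(a)^{-1}\one$. Since $\|\sM(a)^{-1}\|\les1$, we get, uniformly for $s\in[0,S]$,
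\begin{equation}\label{zeta}
\Big|\zeta^i_k(s)-\dbE\big[\re\psi_{\ell_k}(a_i(s+\Xi_k))\,\gamma(\zeta^i(s+\Xi_k))\big]\Big|\les m\eta+o(1).
\end{equation}

Let $\Sigma:=\one^\top\psi$. Pairing $\sM\psi=\one$ with $\psi$ gives $|\psi|^2+|\Sigma|^2=\re\Sigma$. Hence $|\Sigma|\les1$ and $|\psi|\les1/2$. Moreover $(1+\mi\omega(a-\ell))\psi_\ell=1-\Sigma$. For fixed $a$, it follows that
$$
\psi_\ell(a)\to\tfrac12\one_{\{a=\ell\}}\qquad\text{as }\omega\to\infty .
$$
By (b), (c) and continuity, we can therefore fix $\omega$ and neighbourhoods $O_k\subset(0,S)$ of $\tau_k$ with the following properties. If $j$ owns $k$ and $s\in O_k$, then
$$
\chi\big((|\psi_{\ell_l}(a_j(s+\tau_l))|)_{l\in\cK}\big)\les\tfrac38,\qquad
|\psi_{\ell_k}(a_j(s))-\tfrac12|\les\tfrac1{16}.
$$
If $k=k(j,i)$ and $s\in O_k$, then also $|\psi_{\ell_k}(a_i(s))|\les\frac1{16}$.

As $\nu\to\infty$, we have $\dbP(\Xi_k\notin O_k)\to0$, and $\dbE|\psi_{\ell_l}(a_j(s+\Xi_l))|\to|\psi_{\ell_l}(a_j(s+\tau_l))|$ uniformly on $[0,S]$. Take $\nu$ large, then $\eta$ small, and then $\kappa$ large. Use \eqref{zeta} first with $0\les\gamma\les1$. It gives $\chi(\zeta^j)\les1/2$, and hence $\gamma(\zeta^j)=1$, on $O_k$ whenever $j$ owns $k$. Using \eqref{zeta} again at $s=0$, we obtain, for all admissible $(c_j)$,
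$$
\zeta^j_k(0)\ges\tfrac38\quad\text{if $j$ owns $k$},\qquad\qquad\zeta^i_{k(j,i)}(0)\les\tfrac18\quad\text{if }i\ne j.
$$
Consequently,
\begin{equation}\label{end}
\Theta_j(\zeta^i(0))=\one_{\{i=j\}}\quad\text{for all }i,j,\qquad\qquad\gamma(\zeta^i(0))=0\quad\text{for }i\in I .
\end{equation}

\noindent\emph{Step 4.} We choose the vectors $c_i$. Increasing $\kappa$, we may assume $|e_i(0)|\les\eta/2$ for all admissible $(c_j)$. By \eqref{error} and \eqref{end},
$$
\sM(a_i(0))z^i(0)=\gamma(\zeta^i(0))\one+c_i+e_i(0).
$$
For $i\notin I$, fix a purely imaginary $c_i$ of norm $\eta$. The right side then has nonzero imaginary part, so $z^i(0)\ne0$.

The map $(c_i)_{i\in I}\mapsto(-e_i(0))_{i\in I}$ is continuous and sends the product of the balls $\{|c_i|\les\eta\}$ into itself. By Brouwer's theorem it has a fixed point. At this point $z^i(0)=0$ for all $i\in I$. Thus $\sD Q^{a_i}(0)=0$ if and only if $i\in I$.

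\medskip
\noindent\emph{Step 5.} We prescribe the limits. Add real variables $o_1,\dots,o_m$, on which $\sD$ vanishes, with
$$
o_j'=\lambda\big(o_j-\Theta_j(\zeta)\big).
$$
They do not affect the other variables. By \eqref{end},
$$
o_j^i(0)=\int_0^\infty\lambda e^{-\lambda s}\Theta_j(\zeta^i(s))\,\md s\to\one_{\{i=j\}}\qquad\text{as }\lambda\to\infty .
$$
Fix $\lambda\ges4$ for which the matrix $(o_j^i(0))$ is invertible. Give the new variables a sufficiently small weight in the norm. By Young's inequality, \eqref{mono} still holds with $c=3/2$.

The vectors $Q^{a_i}(0)$ are now linearly independent. Choose $\xi_*$ with $\la\xi_*,Q^{a_i}(0)\ra=f_i$ for $i\in I$. Proposition \ref{Pro-real} gives the required game, with $x_*=(0,0,\xi_*)$.
\end{proof}

\begin{remark}\sl
The rates $1+t$ and $2+t$ on $[0,\infty)$ are not hyperbolic, and neither is a stretch of the other. Theorem \ref{Th-shape} gives a game in which both have a uniform limit value at time zero, equal at one state to $1$ for the first rate and to $-1$ for the second. By Theorem \ref{Th-half}, no discount rate has a limit value in this game throughout an interval of initial times longer than a half-life.
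\end{remark}

\end{document}
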